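# Accelerated projective splitting and the deterministic complexity of finding a zero of a finite sum of maximally monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, how accurately a deterministic method can solve $0\in A_1z+\cdots+A_mz$ in an infinite-dimensional Hilbert space when the resolvent of the maximally monotone mapping $A_k$ may be evaluated $N_k$ times. Suppose that some zero has norm at most $D$ and multipliers of norms at most $G_1,\dots,G_m$, where no $G_k$ exceeds the sum of the others. Then the best worst-case weighted residual is of order $D\sum_kG_k/N_k$. It is attained by an accelerated projective splitting method in which each mapping is evaluated with its own period and with variable step sizes. This method converges strongly whenever a zero exists. The lower bound holds already for convex feasibility problems. The same law is proved for minimizing a sum of Lipschitz convex functions.

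**Keywords:** extended solution set, maximally monotone mapping, oracle complexity, projective splitting, strong convergence

**MSC 2020:** 47H05, 47J25, 65K05, 90C25, 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $A:H\to2^H$ is monotone if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')$ in its graph $\operatorname{Gph}(A)$. It is maximally monotone if, moreover, it has no proper monotone extension. In that case the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and defined on $H$ for every $\lambda>0$.

Given maximally monotone $A_1,\dots,A_m$, $m\ge2$, we seek $z\in H$ with
$$0\in A_1z+\cdots+A_mz.\tag{1}$$
For $m=2$, Lions and Mercier [1] solved (1) in 1979 by the Douglas–Rachford method, which uses the two resolvents separately.

In 2008–2009, Eckstein and Svaiter [2,3] introduced projective splitting. It works with the space and the extended solution set
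$$V=\Big\{(z,w_1,\dots,w_m)\in H^{m+1}:\sum_kw_k=0\Big\},\qquad S_e=\{(z,w)\in V:w_k\in A_kz\text{ for all }k\}.$$
A point $z$ solves (1) exactly when it is the first component of a point of $S_e$. The step sizes may change with the mapping and with the iteration. In 2018, Combettes and Eckstein [4] showed that the mappings may also be evaluated at different frequencies and with bounded delays, so that an expensive resolvent need not hold up the others.

In 2020, Wega, Zegeye and Boikanyo [5] combined the separating half-spaces of all earlier iterations with a viscosity step and proved strong convergence to a selected point of $S_e$. Neither [4] nor [5] gives a rate. For general monotone mappings, the estimates for projective splitting known to us are $O(n^{-1/2})$ for pointwise residuals and $O(n^{-1})$ in an ergodic sense (see [6,7]).

With fixed step sizes and equal frequencies, a residual of order $n^{-1}$ is obtained by applying Halpern's iteration [8] to a Douglas–Rachford operator [9,10]. This order is optimal for a single nonexpansive mapping [11]. Anchored proximal schemes with variable steps were recently developed in [12].

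For convex minimization, sliding methods save evaluations of an expensive term [13], and Zhang and Jaillet [14] obtained ergodic bounds with dual blocks updated on different time scales. Woodworth and Srebro [15] found the optimal *total* number of proximal evaluations for summands with a common Lipschitz constant. Total counts of forward evaluations for monotone sums are studied in [16]. These results leave the following question open.

**Question 1.** How often must *each* resolvent be evaluated in order to solve (1) to a given accuracy? Can a strongly convergent projective splitting method attain these counts?

Fix $D,G_1,\dots,G_m>0$. Let $\mathcal P$ be the class of problems (1) for which $S_e$ contains a point with $\|z^*\|\le D$ and $\|w_k^*\|\le G_k$ for all $k$. We assume that
$$G_k\le\sum_{j\ne k}G_j\quad\text{for all }k.\tag{2}$$
Since $\sum_kw_k^*=0$, a bound violating (2) can be lowered without changing $\mathcal P$. We measure the accuracy of $z\in H$ by the weighted residual
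$$\operatorname{Res}(z)=\inf\Big\{D\Big\|\sum_ky_k\Big\|+\sum_kG_k\|x_k-z\|:(x_k,y_k)\in\operatorname{Gph}(A_k)\Big\}.\tag{3}$$

Let $\mathcal E(N_1,\dots,N_m)$ be the infimum of the residuals that deterministic methods can guarantee on $\mathcal P$ with at most $N_k\ge1$ resolvent evaluations of $A_k$. Our main result, Theorem 3.8, states that if $H$ is infinite-dimensional and (2) holds, then
$$\frac D{256}\sum_{k=1}^m\frac{G_k}{N_k}\ \le\ \mathcal E(N_1,\dots,N_m)\ \le\ 16D\sum_{k=1}^m\frac{G_k}{N_k}.\tag{4}$$
The method behind the upper bound stores $O(m)$ vectors. In any Hilbert space, if $S_e\neq\emptyset$, it converges strongly and its last residual is $O(n^{-1})$. This holds for any fixed evaluation periods and for step sizes varying freely in compact subintervals of $(0,\infty)$ (Theorem 3.5).

For the upper bound, we apply projective splitting to auxiliary points whose running means lie in the graphs. This is a monotone-operator analogue of Cutkosky's online-to-batch conversion [17], and the underlying identity is related to the potential used in [18]. The delays are handled by an energy balance, an idea familiar from control theory [19].

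For the lower bound, we use a resisting oracle with hidden orthonormal vectors, as in [15]. The new ingredient is an inequality for step functions (Lemma 3.6), which shows that the contributions of all the mappings add up, however different their frequencies are.

## 2 Preliminaries

For $a=(x,y)$ and $a'=(x',y')$ in $H^2$, put
$$Q(a)=\langle x,y\rangle,\qquad B(a,a')=\langle x,y'\rangle+\langle x',y\rangle.$$
Then $Q(a+a')=Q(a)+B(a,a')+Q(a')$. Monotonicity of $A$ means that $Q(p-p')\ge0$ for $p,p'\in\operatorname{Gph}(A)$. Expanding the four terms on the right gives
$$B(p-v,s-u)=Q(p-u)-Q(v-u)-Q(p-s)+Q(v-s).\tag{5}$$

We identify $u=(z,w_1,\dots,w_m)$ with $(u^1,\dots,u^m)\in(H^2)^m$, where $u^k=(z,w_k)$. Thus
$$\sum_kQ(u^k)=0\quad\text{for all }u\in V.\tag{6}$$

The first lemma is known (cf. [3]); we include its short proof.

**Lemma 2.1.** *The set $S_e$ is closed and convex. If $u_n\in V$, $u_n\rightharpoonup u$, and there are $p_n^k\in\operatorname{Gph}(A_k)$ with $p_n^k-u_n^k\to0$ for each $k$, then $u\in S_e$.*

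**Proof.** For $a^k\in\operatorname{Gph}(A_k)$, the function $\psi_a(u)=\sum_kQ(u^k-a^k)$ is continuous and affine on $V$ by (6). It is nonnegative on $S_e$.

Conversely, suppose that all these functions are nonnegative at $u=(z,w)\in V$. Take $x_k=J_{A_k}(z+w_k)$ and $a^k=(x_k,z+w_k-x_k)$. Then $\psi_a(u)=-\sum_k\|z-x_k\|^2$, so $x_k=z$ and $u\in S_e$. Hence $S_e=\bigcap_a\{\psi_a\ge0\}$.

In the second assertion, $\psi_a(u)=\lim_n\sum_kQ(p_n^k-a^k)\ge0$ for every $a$. □

**Lemma 2.2.** *Let $A$ be monotone and $p^*,p_1,p_2,\dots\in\operatorname{Gph}(A)$. Put $\hat p_0=p_1$ and $\hat p_j=(j+1)p_{j+1}-jp_j$ for $j\ge1$. Then*
$$\sum_{j=0}^{l-1}Q(\hat p_j-p^*)\ge0\quad\text{for every }l\ge1.$$

**Proof.** Since $Q$ is a quadratic form,
$$Q(\hat p_j-p^*)=(j+1)Q(p_{j+1}-p^*)-jQ(p_j-p^*)+j(j+1)Q(p_{j+1}-p_j).$$
The last term is nonnegative. By telescoping, the sum is at least $lQ(p_l-p^*)\ge0$. □

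**Definition 2.3.** A *deterministic method* makes successive calls. In each call it chooses $k$, $\lambda>0$ and $a\in H$ as arbitrary functions of the earlier answers, and receives $J_{\lambda A_k}a$. It finally returns a point $z$, again an arbitrary function of the answers. It may know $D$ and the $G_k$. Its memory and its other computations are unrestricted.

## 3 Main results

Until the end of the proof of Theorem 3.5, we assume only that the $A_k$ are maximally monotone and $S_e\ne\emptyset$. Fix integer *periods* $\tau_k\ge1$, *reference steps* $\gamma_k>0$ and $\sigma\in(0,1]$. Put $\eta=\sigma/4$.

Define Hilbert norms on $H^2$ and $(H^2)^m$, and a linear map on $H^2$, by
$$\|(x,y)\|_k^2=\frac{\|x\|^2}{\gamma_k}+\gamma_k\|y\|^2,\qquad\|a\|_\tau^2=\sum_k\tau_k\|a^k\|_k^2,\qquad M_k(x,y)=\Big(\gamma_ky,\frac x{\gamma_k}\Big).$$
The map $M_k$ is an isometry for $\|\cdot\|_k$, with $M_k^2=I$ and $\langle M_ka,a'\rangle_k=B(a,a')$. In particular,
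$$|B(a,a')|\le\|a\|_k\|a'\|_k,\qquad|Q(a)|\le\tfrac12\|a\|_k^2.\tag{7}$$

**Algorithm 3.1.**

**Step 0:** Choose $u_0\in V$. Set $p_0^k=u_0^k$ for all $k$, and $n=0$.

**Step 1:** For each $k$ such that $j=n/\tau_k$ is an integer, compute
$$s_j^k=u_0^k-\eta jM_k(p_j^k-u_n^k),\qquad r_j^k=\frac j{j+1}p_j^k+\frac1{j+1}s_j^k.\tag{8}$$
Write $r_j^k=(a,b)$, choose any $\lambda=\lambda_{k,j}\in[\sigma\gamma_k,\gamma_k/\sigma]$, and start the evaluation of
$$x=J_{\lambda A_k}(a+\lambda b),\qquad p_{j+1}^k=\Big(x,\ b+\frac{a-x}\lambda\Big)\in\operatorname{Gph}(A_k).\tag{9}$$

**Step 2:** Write $s^k_{\lfloor n/\tau_k\rfloor}=(\zeta_k,\omega_k)$ for all $k$. Define $v_n=(\xi,\rho_1,\dots,\rho_m)\in V$ by
$$\xi=\frac{\sum_k(\zeta_k/\gamma_k-\omega_k)}{\sum_k1/\gamma_k},\qquad\rho_k=\omega_k+\frac{\xi-\zeta_k}{\gamma_k}.$$

**Step 3:** Set $u_{n+1}=\frac n{n+1}u_n+\frac1{n+1}v_n$, increase $n$ by one and return to Step 1.

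**Remark 3.2.** (i) The evaluation started at time $j\tau_k$ is first needed at time $(j+1)\tau_k$. It may therefore take $\tau_k$ units of time while the other evaluations proceed. The point $v_n$ changes only when an evaluation is due, so the intermediate updates of $u_n$ can be merged.

(ii) In (9), $p_{j+1}^k-r_j^k$ has the form $(-\lambda g,g)$. Since $\lambda/\gamma_k+\gamma_k/\lambda\le2/\sigma$,
$$Q(p_{j+1}^k-r_j^k)\le-\frac\sigma2\|p_{j+1}^k-r_j^k\|_k^2.\tag{10}$$
The analysis uses only (10) and $p_{j+1}^k\in\operatorname{Gph}(A_k)$. It thus covers the forward steps of [20]. Indeed, let $A_k$ be $L_k$-Lipschitz, $\gamma_kL_k\le1/2$ and $\sigma\le1/4$. Put $g=A_ka-b$ and $x=a-\gamma_kg$. Then $\|A_kx-b-g\|\le\|g\|/2$, which gives (10) for $p^k_{j+1}=(x,A_kx)$.

We write $s(n)=(s^k_{\lfloor n/\tau_k\rfloor})_k$ and $p(n)=(p^k_{\lfloor n/\tau_k\rfloor})_k$. We also put
$$\hat p_j^k=(j+1)p_{j+1}^k-jp_j^k,\qquad e_j^k=\hat p_j^k-s_j^k,\qquad f_n=v_n-s(n).$$

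**Lemma 3.3.** *Let $u^*\in S_e$ and $R=\|u_0-u^*\|_\tau$. Then*
$$\|s(n)-u^*\|_\tau\le2R\quad(n\ge0),\qquad\sum_{i\ge0}\sum_k\|f_i^k\|_k^2\le\frac{8R^2}\sigma,\tag{11}$$
*and $s(n+1)-s(n)\to0$. If every $\tau_k$ divides $n$, then $\|s(n)-u^*\|_\tau\le R$.*

**Proof.** **Step 1: one period.** Fix $k$ and drop it from the notation. We have $e_j=(j+1)(p_{j+1}-r_j)$, and by Step 2 of the algorithm $f_i$ has the form $(g,g/\gamma)$. Hence
$$Q(e_j)\le-\frac\sigma2\|e_j\|^2,\qquad Q(f_i)=\frac12\|f_i\|^2.\tag{12}$$
Let $\sum_i$ run over $j\tau\le i<(j+1)\tau$. Since $nu_n=v_0+\cdots+v_{n-1}$, formula (8) yields
$$s_{j+1}-s_j=-\frac\eta\tau\sum_iM(\hat p_j-v_i)=-\eta M\Big(e_j-\frac1\tau\sum_if_i\Big).\tag{13}$$
Consequently,
$$\frac\tau{2\eta}\big(\|s_{j+1}-u^*\|^2-\|s_j-u^*\|^2\big)\le-\sum_iB(\hat p_j-v_i,s_j-u^*)+\eta\tau\|e_j\|^2+\eta\sum_i\|f_i\|^2.$$
Applying (5), (12) and $\eta=\sigma/4\le1/4$, we obtain
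$$\frac{2\tau}\sigma\big(\|s_{j+1}-u^*\|^2-\|s_j-u^*\|^2\big)+\frac{\sigma\tau}4\|e_j\|^2+\frac14\sum_i\|f_i\|^2\le\sum_iQ(v_i-u^*)-\tau Q(\hat p_j-u^*).\tag{14}$$

**Step 2: an unfinished period.** For $j\tau\le i<(j+1)\tau$, we have $v_i-u^*=f_i+(s_j-u^*)$. By (7) and (12),
$$Q(v_i-u^*)\ge\frac12\|f_i\|^2-\|f_i\|\|s_j-u^*\|-\frac12\|s_j-u^*\|^2\ge\frac14\|f_i\|^2-\frac32\|s_j-u^*\|^2.\tag{15}$$

**Step 3: summation.** Fix $n$. For each $k$, add (14) over the periods completed by time $n$, and add (15) over the fewer than $\tau_k$ remaining indices $i<n$. Then sum over $k$.

The terms $Q(v_i^k-u^{*k})$ cancel by (6), because $v_i-u^*\in V$. The terms $Q(\hat p_j^k-u^{*k})$ have a nonnegative sum by Lemma 2.2. Since $s(0)=u_0$ and $2/\sigma-3/2\ge1/(2\sigma)$, we get
$$\frac1{2\sigma}\|s(n)-u^*\|_\tau^2+\frac\sigma4\sum_k\tau_k\sum_{j<\lfloor n/\tau_k\rfloor}\|e_j^k\|_k^2+\frac14\sum_{i<n}\sum_k\|f_i^k\|_k^2\le\frac{2R^2}\sigma.$$
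This proves (11). It also gives $e_j^k\to0$ and $f_i\to0$, so $s(n+1)-s(n)\to0$ by (13). If every $\tau_k$ divides $n$, then (15) is not needed and the first coefficient is $2/\sigma$. □

**Lemma 3.4.** *Let $u^*$ and $R$ be as in Lemma 3.3, and let $n\ge\max_k\tau_k$. Then*
$$\|u_n-u^*\|_\tau\le\frac{5R}{\sqrt\sigma},\qquad\Delta_n:=\Big(\sum_k\frac{\|p(n)^k-u_n^k\|_k^2}{\tau_k}\Big)^{1/2}\le\frac{44R}{\sigma n}.\tag{16}$$
*If every $\tau_k$ divides $n$, then $\Delta_n\le8R/(\sigma n)$.*

**Proof.** We have $u_n=\frac1n\sum_{i<n}(s(i)+f_i)$. By (11) and the Cauchy–Schwarz inequality,
$$\|u_n-u^*\|_\tau\le2R+\Big(\sum_k\frac{\tau_k}n\sum_{i<n}\|f_i^k\|_k^2\Big)^{1/2}\le\big(2+\sqrt{8/\sigma}\big)R\le\frac{5R}{\sqrt\sigma}.$$

Put $n_k=\tau_k\lfloor n/\tau_k\rfloor$, so that $n_k\ge n/2$. Combining (8) with $n_k(u_{n_k}-u_n)=\sum_{i=n_k}^{n-1}(u_n-v_i)$ gives
$$\frac{n_k}{\tau_k}\big(p(n)^k-u_n^k\big)=\frac1\eta M_k\big(u_0^k-s(n)^k\big)+\frac1{\tau_k}\sum_{i=n_k}^{n-1}\big(u_n^k-s(n)^k-f_i^k\big).\tag{17}$$
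Taking the norm $\|\cdot\|_\tau$, we find
$$\frac n2\Delta_n\le\frac4\sigma\|u_0-s(n)\|_\tau+\|u_n-s(n)\|_\tau+\sqrt{8/\sigma}\,R\le\frac{(12+7+3)R}\sigma.$$
If every $\tau_k$ divides $n$, the sum in (17) is empty, and $n\Delta_n=\|u_0-s(n)\|_\tau/\eta\le8R/\sigma$. □

**Theorem 3.5.** *Let $A_1,\dots,A_m$ be maximally monotone mappings on a real Hilbert space, and suppose that (1) has a solution. Let $u^*=(z^*,w^*)$ be the point of $S_e$ nearest to $u_0$ in the norm $\|\cdot\|_\tau$. Then the sequences $u_n$ and $p(n)$ of Algorithm 3.1 converge strongly to $u^*$, and $z^*$ solves (1). Moreover,*
$$\Delta_n\le\frac{44\|u_0-u^*\|_\tau}{\sigma n}\quad\text{for all }n\ge\max_k\tau_k.$$

**Proof.** The estimate is contained in Lemma 3.4, and it gives $p(n)-u_n\to0$. By Lemma 3.3, the sequences $s(n)$, $v_n$ and $u_n$ are bounded. Hence $u_{n+1}-u_n\to0$.

**Step 1.** We claim that $\limsup_n\langle v_n-u_0,u_n-u^*\rangle_\tau\le0$.

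Suppose first that every $\tau_k$ divides $n>0$. By monotonicity and (6),
$$0\le\sum_kQ(p(n)^k-u^{*k})=\sum_kQ(p(n)^k-u_n^k)+\sum_kB(p(n)^k-u_n^k,u_n^k-u^{*k}).$$
Together with (8) and (16), this gives
$$\langle s(n)-u_0,u_n-u^*\rangle_\tau=-\eta n\sum_kB(p(n)^k-u_n^k,u_n^k-u^{*k})\le\eta n\sum_kQ(p(n)^k-u_n^k)=O(1/n).$$
These indices $n$ have bounded gaps, and the increments of $s(n)$ and $u_n$ tend to zero. So the left side has nonpositive upper limit along all $n$. The claim follows since $v_n-s(n)\to0$.

**Step 2.** By Lemma 2.1, every weak cluster point $u$ of $(u_n)$ lies in $S_e$. As $u^*$ is the projection of $u_0$, we have $\langle u_0-u^*,u-u^*\rangle_\tau\le0$. Hence $\limsup_n\langle u_0-u^*,u_n-u^*\rangle_\tau\le0$.

**Step 3.** By Steps 1 and 2, $\theta_n=2\langle v_n-u^*,u_{n+1}-u^*\rangle_\tau$ satisfies $\limsup_n\theta_n\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
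$$(n+1)\|u_{n+1}-u^*\|_\tau^2\le n\|u_n-u^*\|_\tau^2+\theta_n.$$
Therefore $\|u_n-u^*\|_\tau^2\le\frac1n\sum_{i<n}\theta_i$, and $u_n\to u^*$. □

For $\tau_k=1$ and $\gamma_k=\sqrt m$, the norm $\|\cdot\|_\tau$ is a multiple of the usual norm of $V$. The limit is then that of [5, Corollary 3.9] with anchor $u_0$, and every step-size range allowed there is covered by taking $\sigma$ small.

We turn to the lower bound. In the next lemma, $\|\cdot\|$ is the norm of $L^2(0,L)$.

**Lemma 3.6.** *Let finitely many intervals with disjoint interiors be given in $[0,L]$. Each has a type $k\in\{1,\dots,m\}$, and those of type $k$ have length $c_k>0$. Let $\beta>0$. For each $k$, let $x_k$ be a nonincreasing step function with $x_k(0)=\beta$ and $x_k(L)=0$ that jumps only at midpoints of intervals of type $k$. Suppose that $\|x_k-\zeta\|\le d_k$ for some $\zeta\in L^2(0,L)$, where $0<d_1=d_2\le d_3\le\cdots\le d_m$. Then*
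$$\sum_k\frac{c_k}{d_k}\le\frac{64\sqrt L}\beta.$$

**Proof.** **Step 1: smoothing.** Let $\nu_k$ be the sum of the squared jumps of $x_k$. Let $\tilde x_k$ be the continuous function obtained by interpolating $x_k$ linearly across each interval of type $k$. Then
$$\|\tilde x_k'\|^2=\nu_k/c_k,\qquad\|\tilde x_k-x_k\|^2=c_k\nu_k/12.$$
Choose $j\ne k$ with $d_j\le d_k$. Since $x_j$ is constant on each interval of type $k$,
$$c_k\nu_k/4\le\|x_k-x_j\|^2\le4d_k^2.$$
It follows that $\|\tilde x_k-\zeta\|\le3d_k$.

**Step 2: averaging.** Put
$$\alpha_k=\frac{c_k}{d_k},\qquad\Lambda_k=\sum_{j\le k}\alpha_j,\qquad F_k=\frac{\sum_{j\le k}\alpha_j\Lambda_j\tilde x_j}{\sum_{j\le k}\alpha_j\Lambda_j},\qquad E_k=\Big(\sum_{j\le k}\frac{\alpha_j^2\Lambda_j^2\nu_j}{c_j}\Big)^{1/2},$$
with $E_0=0$. The denominator of $F_k$ is at least $\Lambda_k^2/2$. The derivatives $\tilde x_j'$ are orthogonal, because they are supported on intervals of different types. By Step 1 and the ordering of the $d_j$,
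$$\|F_k'\|\le\frac{2E_k}{\Lambda_k^2},\qquad\|x_k-F_k\|\le4d_k.\tag{18}$$

**Step 3: a recursion.** The function $g=x_k-F_k$ vanishes at $0$ and at $L$. A downward jump of $x_k$ of size $h$ lowers $g|g|$ by at least $h^2/2$. Between jumps, $(g|g|)'=-2|g|F_k'$. As the total change of $g|g|$ is zero, $\nu_k/2\le2\|g\|\|F_k'\|$. By (18),
$$\nu_k\le\frac{32d_kE_k}{\Lambda_k^2}.$$
Consequently,
$$E_k(E_k-E_{k-1})\le E_k^2-E_{k-1}^2=\frac{\alpha_k^2\Lambda_k^2\nu_k}{c_k}\le32\alpha_kE_k.$$
Dividing by $E_k>0$ and summing gives $E_m\le32\Lambda_m$. Finally,
$$\beta=F_m(0)-F_m(L)\le\sqrt L\,\|F_m'\|\le\frac{64\sqrt L}{\Lambda_m}.\qquad\square$$

**Lemma 3.7.** *Let $H$ be infinite-dimensional and assume (2). Let a call to $A_k$ cost $c_k>0$, and let $T\ge\sum_kc_k$. For every deterministic method whose total cost never exceeds $T$, there are compact convex sets $C_1,\dots,C_m$ with a common point of norm $D$ such that its output $z$ on the normal cone mappings $A_k=N_{C_k}$ satisfies*
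$$\operatorname{Res}(z)=\sum_kG_k\operatorname{dist}(z,C_k)\ge\frac D{256\,T}\Big(\sum_k\sqrt{c_kG_k}\Big)^2.$$

**Proof.** Every resolvent of $N_{C_k}$ is the projection $P_{C_k}$. Extend the method by $m$ final calls, one to each mapping, at its output $z$. The total cost is then at most $L=2T$. Put $\beta=D/\sqrt L$.

**Step 1: the answers.** Suppose that the $i$th call has index $k_i$ and point $a_i$. Place an interval of type $k_i$ and length $c_{k_i}$ immediately after the previous intervals, starting from $0$. Let $q_i$ be its midpoint, and put $q_0=0$ and $\Gamma_i=[q_{i-1},q_i)$. Choose a unit vector $o_i$ orthogonal to $a_1,\dots,a_i$ and to $o_1,\dots,o_{i-1}$.

The rule $U\mathbf 1_{\Gamma_l}=|\Gamma_l|^{1/2}o_l$ defines a linear isometry from the span of $\mathbf 1_{\Gamma_1},\dots,\mathbf 1_{\Gamma_i}$ in $L^2(0,L)$ into $H$.

Let $K^{(i)}$ be the set of nonincreasing right-continuous step functions that start at $\beta$, vanish on $[q_i,L]$, and jump only at midpoints of type $k_i$. This is a nonempty compact convex set determined by the first $i$ calls. Answer the call with the projection of $a_i$ onto $UK^{(i)}$.

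**Step 2: the sets.** After the last call, say the $n$th, put $\Gamma_{n+1}=[q_n,L]$. Extend $U$ by a unit vector $o_{n+1}$ orthogonal to all the $a_i$ and to $o_1,\dots,o_n$.

Let $K_k$ be the set of nonnegative, nonincreasing, right-continuous step functions that start at $\beta$ and jump only at midpoints of type $k$. Put $C_k=UK_k$. All these sets contain the image of the constant function $\beta$, which has norm $D$.

Let $x\in K_{k_i}$, and write $x^-=x\mathbf 1_{[0,q_i)}$ and $x^+=x-x^-$. Then $x^-\in K^{(i)}\subset K_{k_i}$, because a jump at $q_i$ is allowed. The vector $Ux^+$ is orthogonal to both $a_i$ and $Ux^-$, so
$$\|a_i-Ux\|^2=\|a_i-Ux^-\|^2+\|Ux^+\|^2.$$
Thus the $i$th answer is exactly $P_{C_{k_i}}a_i$. The run constructed in Step 1 is therefore the actual run of the method on these sets.

**Step 3: the estimate.** The final calls show that $P_{C_k}z=Ux_k$, where $x_k\in K_k$ and $x_k(L)=0$. Put $\delta_k=\operatorname{dist}(z,C_k)$ and $\zeta=U^*z$. Then $\|x_k-\zeta\|\le\delta_k$.

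Relabel so that $\delta_1\le\cdots\le\delta_m$. The functions $x_1$ and $x_2$ jump at different points, so $\delta_2>0$. Put $d_1=\delta_2$ and $d_k=\delta_k$ for $k\ge2$. Lemma 3.6 gives
$$\sum_k\frac{c_k}{d_k}\le\frac{128T}D.$$
By (2), $G_1d_1\le\sum_{k\ge2}G_k\delta_k$, so $\sum_kG_kd_k\le2\sum_kG_k\delta_k$. Hence
$$\Big(\sum_k\sqrt{c_kG_k}\Big)^2\le\Big(\sum_k\frac{c_k}{d_k}\Big)\Big(\sum_kG_kd_k\Big)\le\frac{256T}D\sum_kG_k\delta_k.$$
Finally, the infimum in (3) is attained at the graph points $(P_{C_k}z,0)$, and equals $\sum_kG_k\delta_k$. □

We can now answer Question 1.

**Theorem 3.8.** *Let $D,G_1,\dots,G_m>0$.*

*(i) In any real Hilbert space, run Algorithm 3.1 on a problem in $\mathcal P$ with $u_0=0$ and $\gamma_k=D/G_k$. Let $n\ge\max_k\tau_k$, let $z_n$ be the first component of $u_n$, and write $p(n)^k=(x_k,y_k)$. Then*
$$\operatorname{Res}(z_n)\le D\Big\|\sum_ky_k\Big\|+\sum_kG_k\|x_k-z_n\|\le\frac{88D}{\sigma n}\sum_k\tau_kG_k.\tag{19}$$
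*If every $\tau_k$ divides $n$, then $88$ can be replaced by $16$.*

*(ii) If $H$ is infinite-dimensional and (2) holds, then for all integers $N_1,\dots,N_m\ge1$ the best worst-case residual of deterministic methods satisfies*
$$\frac D{256}\sum_k\frac{G_k}{N_k}\le\mathcal E(N_1,\dots,N_m)\le16D\sum_k\frac{G_k}{N_k}.$$

**Proof.** (i) Put $\Theta=2D\sum_k\tau_kG_k$. The point $u^*$ in the definition of $\mathcal P$ has $\|u^*\|_\tau^2\le\Theta$. Write $u_n^k=(z_n,w_{k,n})$. Since $\sum_kw_{k,n}=0$, the middle expression in (19) is at most
$$\sum_k\big(D\|y_k-w_{k,n}\|+G_k\|x_k-z_n\|\big)\le\sum_k\sqrt{2DG_k}\,\|p(n)^k-u_n^k\|_k\le\sqrt\Theta\,\Delta_n.$$
Now apply Lemma 3.4.

(ii) For the upper bound, let $n$ be a common multiple of the $N_k$, and use (i) with $\tau_k=n/N_k$ and $\sigma=1$. Computing $z_n$ and $p(n)$ takes $N_k$ calls to $A_k$.

For the lower bound, set $c_k=G_k/N_k^2$ and $T=\sum_kG_k/N_k$. A method with the given numbers of calls costs at most $T$. Also $T\ge\sum_kc_k$ and $\sum_k\sqrt{c_kG_k}=T$. The problem given by Lemma 3.7 belongs to $\mathcal P$, with $w^*=0$, and the residual on it is at least $DT/256$. □

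**Corollary 3.9.** *Let $H$ be infinite-dimensional and assume (2).*

*(i) Suppose that a call to $A_k$ costs $c_k>0$ and that the budget is $T\ge2\sum_kc_k$. Put $\Phi=D(\sum_k\sqrt{c_kG_k})^2/T$. The best residual that a deterministic method can guarantee on $\mathcal P$ lies between $\Phi/256$ and $32\Phi$, even if the budget may be allocated adaptively.*

*(ii) Suppose that each $A_k$ has one processor, on which a call takes time $\tau_k$. At every time $n\ge\max_k\tau_k$, the bound (19) is optimal among deterministic methods up to a factor depending only on $\sigma$.*

**Proof.** In (i), the lower bound is Lemma 3.7. For the upper bound, apply Theorem 3.8(ii) with
$$N_k=\left\lceil\frac{T\sqrt{G_k/c_k}}{2\sum_j\sqrt{c_jG_j}}\right\rceil.$$
These calls cost at most $T/2+\sum_kc_k\le T$.

In (ii), at most $\lfloor n/\tau_k\rfloor$ calls to $A_k$ can be completed by time $n$. Theorem 3.8(ii) then gives the lower bound $D\sum_k\tau_kG_k/(256n)$. □

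## 4 Application to convex minimization problem

Consider the problem of minimizing $g=g_1+\cdots+g_m$ over $H$. A call to $g_k$ at a point $a$ now returns $J_{\lambda\partial g_k}a$, the value $g_k(a)$ and the least-norm subgradient at $a$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional and assume (2). Consider the problems in which each $g_k:H\to\mathbb R$ is convex and $G_k$-Lipschitz, and $g$ has a minimizer of norm at most $D$. With at most $N_k\ge1$ calls to $g_k$, the best bound on $g(z)-\min g$ that a deterministic method can guarantee lies between*
$$\frac D{256}\sum_k\frac{G_k}{N_k}\qquad\text{and}\qquad128D\sum_k\frac{G_k}{N_k}.$$

**Proof.** Let $z^*$ be such a minimizer and put $A_k=\partial g_k$. The sum rule for continuous convex functions gives $u^*=(z^*,w^*)\in S_e$, and $\|w_k^*\|\le G_k$.

Run the algorithm as in the proof of Theorem 3.8(ii). By (16),
$$\|z_n-z^*\|^2\sum_k\frac{\tau_kG_k}D\le\|u_n-u^*\|_\tau^2\le50D\sum_k\tau_kG_k,$$
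so $\|z_n-z^*\|\le8D$. Since $y_k\in\partial g_k(x_k)$ and $\|y_k\|\le G_k$,
$$g_k(z_n)-g_k(z^*)\le G_k\|x_k-z_n\|+\langle y_k,x_k-z^*\rangle\le2G_k\|x_k-z_n\|+\langle y_k,z_n-z^*\rangle.$$
Summing over $k$ bounds $g(z_n)-\min g$ by eight times the middle expression in (19). This proves the upper bound.

For the lower bound, take $g_k=G_k\operatorname{dist}(\cdot,C_k)$. Its proximal point, value and least-norm subgradient at $a$ are all determined by $P_{C_k}a$. A method for these functions is therefore a method for the normal cones, with the same numbers of calls. Lemma 3.7 applies as before, and $\min g=0$. □

The same argument gives the optimal error $\Theta(D(\sum_k\sqrt{c_kG_k})^2/T)$ under the cost budget of Corollary 3.9(i). For $c_k=1$ and $G_k=G/m$, this is $\Theta(mGD/T)$, which recovers the deterministic bound of [15] for Lipschitz summands.

## 5 Example

The following example is worked out from the bounds above.

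**Example 5.1.** Let $H=\ell_2$ and $m=3$, and let $K\ge1$ be an integer. Take
$$(G_1,G_2,G_3)=(1,1,1/K),\qquad(c_1,c_2,c_3)=(1,1,K).$$
Thus the third mapping is expensive but has a small multiplier. Run Algorithm 3.1 from $u_0=0$ with periods $(1,1,K)$, reference steps $(D,D,KD)$ and $\sigma=1$. When $K$ divides $n$, the cost is $T=3n$, and Theorem 3.8(i) gives
$$\operatorname{Res}(z_n)\le\frac{48D}n=\frac{144D}T.$$

A deterministic method that calls the three mappings equally often can afford at most $T/(K+2)$ calls to each. By Theorem 3.8(ii), its worst-case residual is at least $KD/(128T)$. As $K$ grows, the advantage of unequal frequencies over every such method, accelerated or not, is unbounded.

## 6 Conclusion

Under condition (2), the deterministic complexity of (1) in infinite dimension is governed by $D\sum_kG_k/N_k$, up to constants independent of the number of mappings. An accelerated projective splitting method attains this bound at its last iterate. It keeps variable step sizes and delayed evaluations, and it converges strongly whenever a zero exists.

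The periods must be fixed in advance. The optimal tuning uses the ratios $D/G_k$, although strong convergence and the order $n^{-1}$ do not require them. We have treated a constant anchor rather than the general contraction of [5]. The lower bound does not extend to randomized methods, which can do better for large $m$ [15].
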